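\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{When Does a Black-Box Verifier Suffice\\ to Find a Correlated Equilibrium?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dai \cite{dai} suggested that, for computing correlated equilibria of succinct games, the polynomial expectation property can be replaced by a verifier that exhibits one violated constraint. We show that this depends on what the verifier says about the constraint. If it reports the constraint's value on every product distribution listed in the query, an equilibrium can be found in expected polynomial time. If it reports only the constraint and the exact amount of the violation, every randomized black-box algorithm needs time $2^{\Omega(\sqrt n)}$ on $n$-player two-action games, even with payoff queries and even just to sample. Yet the same report suffices once the verifier ignores violations up to a known positive tolerance, in expected time polynomial in the game parameters and the bit length of the tolerance. With zero or exponentially small tolerance, the name of an arbitrary violated constraint does not suffice. With positive tolerance, the name of the first one in a known order does.
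\end{abstract}

\section{Background}

Papadimitriou and Roughgarden \cite{pr} compute correlated equilibria in succinct games of polynomial type whose expected utilities can be computed efficiently. Dai \cite{dai} showed that Max-Polymatrix games meet this condition, and went on to propose verification as a substitute for it. Before examining that proposal, we fix notation and recall the tools and earlier results that bear on it.

\subsection{Succinct Games}

A game has $n$ players with action sets $S_p$ of size at most $m$ and integer payoffs $u_p(s)$ of absolute value at most $2^b$. In a succinct game of polynomial type, $n$, $m$ and $b$ are polynomial in the input length, and the payoffs at a pure profile $s$ can be computed in polynomial time. We treat this computation as a black box and call it a \textit{payoff query}. Algorithms are given $n$, $b$ and the action sets.

\subsection{Correlated Equilibria}

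A \textit{constraint} is a triple $k=(p,i,j)$ with distinct $i,j\in S_p$. There are $d\le nm^2$ constraints. For a profile $s$ and a nonnegative measure $\mu$ on profiles, let
$$g_k(s)=\one[s_p=i]\,\bigl(u_p(s)-u_p(j,s_{-p})\bigr),\qquad g_k(\mu)=\sum_s\mu(s)g_k(s).$$
Note that $|g_k(s)|\le M:=2^{b+1}$. Fix a known rational \textit{tolerance} $\eps\in[0,1]$. A distribution $\mu$ \textit{violates} $k$ if $g_k(\mu)<-\eps$. It is an \textit{$\eps$-correlated equilibrium} ($\eps$-CE) if it violates no constraint, and a $0$-CE is called \textit{exact}. ``Polynomial'' will mean polynomial in $n$, $m$, $b$ and the bit length of $\eps$.

\subsection{Polynomial Expectation Property}

The polynomial expectation property says that expected utilities under a rational product distribution $x$ can be computed in polynomial time. It provides all the numbers $g_k(x)$. We use the exact version of the Ellipsoid Against Hope due to Jiang and Leyton-Brown \cite{jlb}, and we recall their argument because we apply it to subsets of the constraints.

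\begin{lemma}[after \cite{pr,jlb}]\label{lem:eah}
Let $A$ be a set of constraints. Given an oracle for $g_k(x)$, for $k\in A$ and rational product distributions $x$, a deterministic algorithm running in time polynomial in $n,m,b$ finds a distribution $\rho$ on at most $|A|+1$ profiles with $g_k(\rho)\ge0$ for all $k\in A$. Its probabilities have a common denominator at most $2^P$, where $P$ is a fixed polynomial in $n,m,b$.
\end{lemma}

\begin{proof}
Given a rational $y\ge0$ indexed by $A$, let $x_p$ be a rational stationary distribution of the continuous-time chain on $S_p$ with rates $y_{(p,i,j)}$. Stationarity gives $\sum_k y_kg_k(x)=0$. Fixing the players' actions one at a time without decreasing this sum yields a profile $s$ with $\sum_k y_kg_k(s)\ge0$. This is a separation oracle for the empty polyhedron
$$\Bigl\{y\ge0:\ \sum_k y_kg_k(s)\le-1\text{ for all }s\Bigr\}.$$
The ellipsoid method \cite{gls} therefore finds polynomially many profiles whose inequalities are already infeasible. By Farkas' lemma, some distribution on these profiles has $g_k\ge0$ for all $k\in A$. Take a vertex of the set of such distributions and apply Cramer's rule.
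\end{proof}

If $\eps<2^{-P}$ and such a $\rho$ is an $\eps$-CE, then it is exact, because a negative $g_k(\rho)$ is at most $-2^{-P}$.

\subsection{Verifiers}

A \textit{verifier query} is a list of rational product distributions $x^1,\dots,x^\ell$ with rational weights $\alpha_t\ge0$ summing to one. It represents $\mu=\sum_t\alpha_tx^t$. An \textit{$\eps$-verifier} for a game is a fixed function of the query which accepts if $\mu$ is an $\eps$-CE and otherwise selects a violated constraint $k$. We distinguish three kinds.
\begin{itemize}
\item A \textit{name verifier} reports $k$.
\item An \textit{amount verifier} reports $k$ and $g_k(\mu)$.
\item A \textit{halfspace verifier} reports $k$ and $g_k(x^1),\dots,g_k(x^\ell)$, including the terms of weight zero. This is the violated inequality in the variables $\alpha$.
\end{itemize}
Unless stated otherwise, the rule that selects $k$ is arbitrary and unknown to the algorithm.

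Name verifiers come from the trial-and-error model of Bei, Chen and Zhang \cite{bcz1,bcz2}. They find equilibria with a number of trials polynomial in the size of the normal form, which is exponential in $n$. They also prove an exponential lower bound for general linear programs with hidden constraints, and contrast it with the case of games. Alanqary et al.\ \cite{abwb} study a related model in which a mediator observes responses to recommendations.

For payoff queries alone, exponential lower bounds for exact equilibria are due to Babichenko and Barman \cite{bb} and, for randomized algorithms, to Hart and Nisan \cite{hn}. These bounds do not allow a verifier, whose answer to a single query can depend on every payoff in the game.

\section{Finding Equilibria with a Verifier}

Section 3.2 of \cite{dai} observes that the last step of the Ellipsoid Against Hope, a linear program in $\alpha$, needs only a separation oracle. It identifies this with an oracle that exhibits a failed constraint of a given distribution, and concludes that verifying implies finding. However, the earlier steps, which generate the product distributions, also use expectations, and a verifier may keep silent about most constraints. This leads to our question:
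\begin{quote}
How much must a verifier say about one violated constraint for an equilibrium to be found efficiently?
\end{quote}
Table \ref{tab} gives our answers. In particular, the conclusion of \cite{dai} holds for halfspace verifiers, with randomization, and fails in the black-box model for amount verifiers with $\eps=0$.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Report & $\eps=0$ & $0<\eps\le2^{-3n}$\\
\midrule
Halfspace & polynomial (Theorem \ref{thm:upper}) & polynomial (Theorem \ref{thm:upper})\\
Amount & $2^{\Omega(\sqrt n)}$ (Theorem \ref{thm:lower}) & polynomial (Theorem \ref{thm:upper})\\
Name & $2^{\Omega(\sqrt n)}$ (Theorem \ref{thm:lower}) & $2^{\Omega(\sqrt n)}$ (Theorem \ref{thm:lower})\\
First name in a known order & open & polynomial (Theorem \ref{thm:order})\\
\bottomrule
\end{tabular}
\caption{Randomized time to find an $\eps$-CE from payoff queries and an $\eps$-verifier. The upper bounds in the last column hold for every $\eps>0$.}\label{tab}
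\end{table}

\begin{theorem}\label{thm:upper}
Suppose we have payoff queries and either a halfspace $\eps$-verifier with $\eps\ge0$ or an amount $\eps$-verifier with $\eps>0$. Then a zero-error randomized algorithm finds an $\eps$-CE on at most $d+1$ profiles in expected polynomial time. The output is exact if $\eps<2^{-P}$.
\end{theorem}

We cannot choose which constraint the verifier reports. But if we attach a random product distribution to a rejected query, some constraint is reported often. We can then evaluate that constraint anywhere by hiding the point of interest on a random curve. This is the random self-reduction of polynomials \cite{bf,lipton}, with quadratic curves as in \cite{gs}.

\begin{proof}
We maintain a set $A$ of constraints, initially empty, and an evaluator for $g_k(x)$ for each $k\in A$. In each phase we compute $\rho$ by Lemma \ref{lem:eah} and submit it. If it is accepted, we output it. Otherwise it violates some reported $k_0$, and we enlarge $A$ as follows.

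\textit{Attaching a probe.} For a product distribution $x$, define a query $Q(x)$. With a halfspace verifier, append $x$ to $\rho$ with weight zero. With an amount verifier, use $(1-\delta)\rho+\delta x$, where $\delta>0$ has polynomial length and
$$2\delta M<\min\{\eps,\ -\eps-g_{k_0}(\rho)\}.$$
This changes each constraint by at most $2\delta M$. In both cases $Q(x)$ violates $k_0$ and no member of $A$. The verifier thus reports some $\kappa(x)\notin A$. Its report determines $g_{\kappa(x)}(x)$, since payoff queries give every $g_k(\rho)$.

\textit{Choosing a constraint.} Consider the integer polynomials of degree at most $n$
$$G_k(\xi)=\sum_s g_k(s)\prod_p\xi_{p,s_p}$$
in $N=\sum_p|S_p|$ variables. Let $q$ be a prime, specified below. For $\xi\in\mathbb F_q^N$, represent the entries in $\{1,\dots,q\}$ and normalize each player's entries to obtain a product distribution $x[\xi]$. Undoing the normalization turns $g_k(x[\xi])$ into $G_k(\xi)\bmod q$.

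Let $\varphi_k$ be the probability that $\kappa(x[\xi])=k$ for uniform $\xi$. Draw one $\xi$ and add $k=\kappa(x[\xi])$ to $A$. Store this phase's map $Q$ with it. The probability that $\varphi_k<1/(10d^2)$ is at most $1/(10d)$. A run adds at most $d$ constraints, so with probability at least $9/10$ all of them have $\varphi_k\ge1/(10d^2)$.

\textit{Evaluating it.} Let $H$ be a polynomial bound on the number of evaluations in a run, and put $T=400d^2(H+n)$. To evaluate $g_k(x)$, let $D$ be the least common denominator of the entries of $x$. Draw independent uniform $a,a'\in\mathbb F_q^N$ and submit $Q(x[\xi(t)])$ for
$$\xi(t)=Dx+ta+t^2a',\qquad t=1,\dots,T.$$
Choose $q$ in advance to exceed $T$ and $2D^nM$ for every $D$ that Lemma \ref{lem:eah} can produce. Such a prime has polynomial length and can be found in expected polynomial time.

If $k$ is reported at least $2n+1$ times, interpolation recovers $t\mapsto G_k(\xi(t))$ over $\mathbb F_q$. Its value at $0$ determines the integer $G_k(Dx)=D^ng_k(x)$, whose absolute value is less than $q/2$. If $k$ is reported fewer times, we restart the whole algorithm. No evaluation is ever wrong.

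The points $\xi(t)$ are uniform and pairwise independent. If $\varphi_k\ge1/(10d^2)$, then $\varphi_kT\ge40(H+n)$. Chebyshev's inequality bounds the probability of too few reports by $4/(\varphi_kT)\le1/(10H)$. Hence each run ends with an accepted $\rho$ with probability at least $4/5$.
\end{proof}

\section{A Lower Bound for Names and Amounts}

When $\eps=0$, a probe of any positive weight may violate a constraint that we already understand, and the verifier may report only that one. We now show that no algorithm avoids this obstacle.

\begin{theorem}\label{thm:lower}
There is $c>0$ such that, for all large $n$ and all $0\le\eps\le2^{-3n}$, there is a distribution over pairs of a game and an $\eps$-verifier with the following properties.
\begin{enumerate}
\item The game has $n$ players, two actions each, and integer payoffs of $O(\sqrt n)$ bits.
\item On rejecting $\mu$, the verifier reports a violated $k$ and a number $\hat g$ with $|\hat g-g_k(\mu)|\le2^{-c\sqrt n}|\hat g|$. If $\eps=0$, then $\hat g=g_k(\mu)$.
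\item A randomized algorithm whose payoff and verifier queries have total bit length at most $2^{c\sqrt n}$ outputs an $\eps$-CE, in any representation, with probability at most $2^{-c\sqrt n}$.
\item Each game has a set $Z$ of profiles to which every $\eps$-CE gives probability at least $1/2$, but such an algorithm outputs a member of $Z$ with probability at most $2^{-c\sqrt n}$. In particular, it cannot sample from an $\eps$-CE.
\end{enumerate}
\end{theorem}

The game contains a binary tree of secret passwords. The verifier releases the password at a node only after the left subtree has been solved. The password then moves play to the right subtree, where the work starts again. Payoff queries do not find a password because it lies at the end of a long hidden path. Exact amounts do not find it because it is the unique intersection of two sets.

\subsection{The Game}

Put
$$L=\lfloor\sqrt{n/19}\rfloor,\qquad r=6L,\qquad R=2^r,\qquad W=R^2,\qquad B=2rW.$$
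There are $L$ blocks of $3r+1$ players, numbered $0,\dots,L-1$. Any remaining players have payoff zero. A block consists of
\begin{itemize}
\item $2r$ \textit{token} players, with joint action $\tau=(\tau',\tau'')\in\{0,1\}^r\times\{0,1\}^r$;
\item $r$ \textit{password} players, with joint action $w\in\{0,1\}^r$;
\item one \textit{switch} player, with action $\sigma\in\{0,1\}$.
\end{itemize}
A \textit{node} is a binary string of length less than $L$. Each node independently receives the following data.
\begin{itemize}
\item A uniformly random ordering $\lambda_0,\dots,\lambda_{R-1}$ of $\{0,1\}^r$ with $\lambda_0=0^r$, called its \textit{list}. Put $z=(\lambda_{R-1},\lambda_{R-1})$.
\item Independently of the list, two bit arrays $X,Y$ indexed by $\{0,1\}^r$ and a password $\pi$. For each $w$, a fair coin chooses one of $X_w,Y_w$ to be a fair bit, and the other is $0$. Then $\pi$ is drawn uniformly and we reset $X_\pi=Y_\pi=1$.
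\end{itemize}

Following Hart and Nisan \cite{hn}, we use payoffs to encode a flow with a hidden endpoint on a hypercube. To \textit{move} between two vertices of $\{0,1\}^{2r}$ means to flip the differing bits from left to right. The flow has two parts. First, one unit moves from every vertex to $0^{2r}$. Second, $W$ units move through
$$(\lambda_0,\lambda_0),\ (\lambda_0,\lambda_1),\ (\lambda_1,\lambda_1),\ (\lambda_1,\lambda_2),\ \dots,\ z.$$
Let $\Phi$ denote the net flow along a directed edge. The second part uses no edge twice, so $|\Phi|\le2W$. The net inflow at $\tau$ is $W\one[\tau=z]-1$. The flows on the edges at $\tau$ are determined by $\tau$, the successor of $\tau'$ in the list, and the predecessor of $\tau''$.

At a given profile, block $j$ uses the data of the node spelled by the switches of blocks $0,\dots,j-1$. No deviation within block $j$ changes this node. The payoffs in the block are as follows.
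\begin{itemize}
\item Token player $p$ receives $0$ if she plays $0$ or if $w=\pi$. Otherwise she receives $\Phi(\tau^p\to\tau)$, where $\tau^p$ is $\tau$ with her bit flipped.
\item Password player $i$ receives $-\one[\tau=z]\,\one[w_i\ne\pi_i]$.
\item The switch receives $\sigma\,(2X_w+2Y_w-3)$. The factor in parentheses is $1$ if $w=\pi$ and lies in $\{-3,-1\}$ otherwise.
\end{itemize}
All constraints satisfy $|g_k(s)|\le B$, and property 1 holds.

The two constraints of token player $p$ add up to $\one[w\ne\pi]\,\Phi(\tau^p\to\tau)$. Add these over all token players, and add $W$ times the constraint $(i,1-\pi_i,\pi_i)$ of each password player $i$. At every profile where the block uses this node, the result is
\begin{equation}\label{eq:cert}
\one[w\ne\pi]\bigl(W\one[\tau=z]-1\bigr)-W\one[\tau=z]\cdot|\{i:w_i\ne\pi_i\}|\ \le\ -\one[w\ne\pi].
\end{equation}
The coefficients of this combination are nonnegative and sum to $4r+rW\le B$.

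\subsection{The Verifier}

Let $\theta_j=B^{4j}\eps$ and $\eta_j=B^2\theta_j$. For large $n$ we have $B\le2^{13L}$, so $\theta_L\le2^{52L^2-3n}\le1/2$. All these thresholds vanish when $\eps=0$.

For a string $v$ of length $j$, let $\mu_v$ be the restriction of $\mu$, without normalization, to the profiles whose first $j$ switches spell $v$. Inside $\mu_v(\cdot)$, the symbols $\sigma$ and $w$ refer to block $j$. We say that $\mu$ \textit{guesses} the node $v$ if
$$\mu_v(\sigma=1,\ w=\pi_v)>\tfrac14\,\mu_v(\sigma=1).$$

The verifier runs Algorithm \ref{alg} on the empty string and reports the pair it returns. If the result is \textsf{pass}, the verifier reports the first violated constraint with its exact value, or accepts if there is none. Its answer depends only on $\mu$, and not on the representation of $\mu$ or on earlier queries.

\begin{algorithm}[h]
\caption{$\textsc{Check}(v)$ for a distribution $\mu$, where $j=|v|$}\label{alg}
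\begin{algorithmic}[1]
\State \textbf{if} $j=L$ \textbf{then return} \textsf{pass}
\If{$\mu_v(\sigma=1)\le2\eta_j$}
\State \textbf{if} $\textsc{Check}(v0)\ne\textsf{pass}$ \textbf{then return} its result
\ElsIf{$\mu$ does not guess $v$}
\State \Return $(k,g_k(\mu_v))$ for $k=(\text{switch of block }j,\,1,\,0)$ \label{ln:switch}
\EndIf
\If{some constraint $k$ of block $j$ has $g_k(\mu_v)<-\eta_j$} \Comment{reaching this line \textit{opens} $v$}
\State \Return $(k,g_k(\mu_v))$ for the first such $k$
\EndIf
\State \Return $\textsc{Check}(v1)$ \label{ln:right}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:valid}
In every call $\textsc{Check}(v)$, the measure $\mu_v$ has mass at least $1-\theta_j$. If line \ref{ln:right} is reached, then $\mu_v(\sigma=1,w=\pi_v)\ge1-\theta_{j+1}\ge1/2$, so $\mu$ guesses $v$. The verifier is an $\eps$-verifier with property 2.
\end{lemma}

\begin{proof}
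We use induction on $j$. The mass bound holds at the root. If $\textsc{Check}(v0)$ is called, then $\mu_{v0}$ has mass at least $1-\theta_j-2\eta_j\ge1-\theta_{j+1}$.

If line \ref{ln:right} is reached, every constraint of block $j$ is at least $-\eta_j$ on $\mu_v$. By \eqref{eq:cert}, $\mu_v(w\ne\pi_v)\le B\eta_j$. The constraint of the switch when told to play $0$ gives
$$-\eta_j\le-\mu_v(\sigma=0,w=\pi_v)+3\mu_v(w\ne\pi_v).$$
Therefore $\mu_v(\sigma=1,w=\pi_v)\ge1-\theta_j-(4B+1)\eta_j\ge1-\theta_{j+1}$. This also bounds the mass of $\mu_{v1}$.

A pair $(k,\hat g)$ produced at depth $j$ has $\hat g<-\eta_j$. On line \ref{ln:switch}, this holds because $\hat g\le(\frac14-\frac34)\mu_v(\sigma=1)$ and $\mu_v(\sigma=1)>2\eta_j$. The mass bound gives
$$|\hat g-g_k(\mu)|\le B\theta_j\le|\hat g|/B.$$
Hence $g_k(\mu)<-(B^2-B)\theta_j\le-\eps$, and $\hat g$ is exact when $\eps=0$.
\end{proof}

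Rank the $E=2^L-1$ nodes from $1$ to $E$ so that each $v$ comes after all nodes beginning with $v0$ and before all nodes beginning with $v1$. The last node is $1^{L-1}$. Let $Z$ be the set of profiles in which every switch plays $1$ and the last block plays the password of this node.

\begin{lemma}\label{lem:progress}
If $v$ is opened, then $v$ has rank $1$, or $\mu$ guesses $v$, or $\mu$ guesses the node just before $v$. If the root returns \textsf{pass}, as it does for every $\eps$-CE, then $\mu$ guesses the last node and $\mu(Z)\ge1/2$.
\end{lemma}

\begin{proof}
A call at a node $u$ passes only if line \ref{ln:right} is reached at each of the nodes $u,u1,u11,\dots$. With Lemma \ref{lem:valid}, this proves the second claim.

Suppose $v$ is opened but not guessed. Then $\textsc{Check}(v0)$ passed. If $|v|<L-1$, line \ref{ln:right} was reached at the node $v01\cdots1$ of length $L-1$, which comes just before $v$. If $|v|=L-1$ and $v$ does not have rank $1$, write $v=u10\cdots0$. Then $u$ comes just before $v$, and the call on $u1$ was made from line \ref{ln:right} at $u$. In both cases Lemma \ref{lem:valid} applies.
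\end{proof}

\subsection{Hiding the Passwords}

We need two facts about the data of a single node. The first is standard. The second is the information argument of Bar-Yossef, Jayram, Kumar and Sivakumar \cite{bjks} for set disjointness, which we reproduce to obtain the form we need.

\begin{lemma}\label{lem:list}
A procedure that makes $t<R$ successor or predecessor queries to a random list asks for the successor of the last element with probability at most $t/(R-t)$.
\end{lemma}

\begin{proof}
After $i$ queries that have not done so, the known links divide the elements into at least $R-i$ chains. The chain of $0^r$ comes first and the others are in uniformly random order. So any given element is last with probability at most $1/(R-i-1)$. Sum over $i<t$.
\end{proof}

\begin{lemma}\label{lem:disj}
Suppose Alice holds $X$, Bob holds $Y$, and they run a deterministic protocol of at most $C$ bits whose transcript determines a set of at most $t$ strings. This set contains $\pi$ with probability at most $t/R+5\sqrt{C/R}$.
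\end{lemma}

\begin{proof}
Let $\Pi$ be the transcript on the arrays before the reset. It is independent of $\pi$, so its set contains $\pi$ with probability at most $t/R$. Let $O_w$ record who holds the fair bit $\beta_w$ at position $w$. These bits are independent given $O$, so $\sum_wI(\Pi;\beta_w\mid O)\le C$, with information measured in nats.

Fix $\pi$ and all $O_w$ with $w\ne\pi$. Let $I_A$ and $I_B$ be the resulting mutual information between $\Pi$ and $\beta_\pi$ when Alice, respectively Bob, holds $\beta_\pi$. The mean of $(I_A+I_B)/2$ is at most $C/R$.

Let $D_{aa'}$ be the law of the transcript when $(X_\pi,Y_\pi)=(a,a')$, and let $\psi_{aa'}$ be its entrywise square root. For distributions $D,D'$, the total variation distance is at most $\|\sqrt D-\sqrt{D'}\|_2$, and the relative entropy is at least the square of this norm. Now $I_A$ is the average relative entropy of $D_{00}$ and $D_{10}$ from their midpoint, and similarly for $I_B$. Hence
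$$\|\psi_{00}-\psi_{10}\|_2\le2\sqrt{I_A},\qquad\|\psi_{00}-\psi_{01}\|_2\le2\sqrt{I_B}.$$
The remaining inputs of Alice and Bob are independent, and the inputs that produce a given transcript form a rectangle. Thus $D_{00}D_{11}=D_{10}D_{01}$ entrywise, which gives $\|\psi_{00}-\psi_{11}\|_2=\|\psi_{10}-\psi_{01}\|_2$.

The transcript has law $\frac12D_{00}+\frac14D_{10}+\frac14D_{01}$ before the reset and $D_{11}$ after it. By the triangle inequality, their total variation distance is at most
$$\tfrac52\bigl(\sqrt{I_A}+\sqrt{I_B}\bigr)\le5\sqrt{(I_A+I_B)/2}.$$
Averaging and applying Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
It remains to prove properties 3 and 4. Fix the algorithm's coins, and cut it off if its queries would exceed $E-1$ bits in total. Count its output as one further, unanswered query: a verifier query if it is a distribution, and a payoff query if it is a profile. There are at most $E$ queries.

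Say that a payoff query \textit{guesses} $v$ if, in block $|v|$, either $w=\pi_v$ or $\tau'$ is the last element of the list of $v$. Call the $t$-th query \textit{premature at $v$} if it guesses $v$ and $v$ has rank at least $t$. An output that is an $\eps$-CE or a member of $Z$ guesses the last node, so it is premature. We fix a node $v$ and the data of all other nodes, and bound the probability that the first premature query is premature at $v$.

Suppose $t$ is less than the rank of $v$ and the $t$-th query is not premature. Then it guesses only nodes of rank less than $t$.
\begin{itemize}
\item If it is a payoff query, then $w\ne\pi_v$ and $\tau\ne z_v$ in block $|v|$. Its answer uses the data of $v$ only through the successor of $\tau'$, the predecessor of $\tau''$, and the bits $X_w,Y_w$.
\item If it is a verifier query, then by Lemma \ref{lem:progress} it does not open $v$ and does not pass at the root. Given that it does not guess $v$, its answer uses the data of $v$ only through the number on line \ref{ln:switch}, namely
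\begin{equation}\label{eq:amount}
\sum_{a\in\{0,1\}^r}\mu_v(\sigma=1,w=a)\,(2X_a+2Y_a-3).
\end{equation}
\end{itemize}

Define a simulated run that answers every query in this way, on the assumption that it does not guess $v$. For each payoff query, including the output, the simulation looks up the successor of $\tau'$ and the predecessor of $\tau''$. It stops if it finds the end of the list, if $v$ would be opened, or if the root would pass. The simulated and real runs make the same queries up to and including the first premature one.

The simulation makes at most $2E$ queries to the list, so Lemma \ref{lem:list} applies. For a fixed list, it is also a protocol between Alice and Bob. A payoff query costs two bits. For a verifier query of bit length $\ell$, the coefficients $\mu_v(\sigma=1,w=a)$ in \eqref{eq:amount} sum to at most one. They have a common denominator at most $2^\ell$, namely the product of all denominators in the query. Each party can therefore send the weighted sum of their own bits using $2\ell$ bits. The total communication is at most $4E$.

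A verifier query can guess $v$ for at most three values of $\pi_v$, and a payoff query names one value. These values are determined by the transcript. By Lemmas \ref{lem:list} and \ref{lem:disj}, the probability we want is at most
$$\frac{2E}{R-2E}+\frac{3E}{R}+5\sqrt{\frac{4E}{R}}=O\bigl(2^{-5L/2}\bigr).$$
A union bound over the $E$ nodes gives $O(2^{-3L/2})$. Since $L=\lfloor\sqrt{n/19}\rfloor$, the theorem follows.
\end{proof}

\section{Extensions and Future Directions}

\subsection{Verifiers with a Fixed Order}

The verifier above changes its priorities from one query to another. For positive tolerance this is essential, because a verifier that scans the constraints in a known order can be used even if it reports only names.

\begin{theorem}\label{thm:order}
Let $\eps>0$, and suppose a name $\eps$-verifier always reports the first violated constraint in a known order. Then an $\eps$-CE on at most $d+1$ profiles can be found in deterministic polynomial time without payoff queries. The output is exact if $\eps<2^{-P}$.
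\end{theorem}

\begin{proof}
Write $h_k=g_k+\eps$. We maintain a set $A$, initially empty, and for each $k\in A$ a \textit{witness} $\nu_k$ on which the verifier named $k$. A phase builds evaluators for the members of $A$ in the verifier's order, applies Lemma \ref{lem:eah}, and submits the result. A rejection supplies a new constraint and its witness.

Let $k=(p,i,j)\in A$, and suppose the set $A'$ of earlier members of $A$ can be evaluated. Draw an arc $i'\to j'$ for each $(p,i',j')\in A'$.

Suppose first that there is a path from $j$ to $i$. The values $g_{(p,i',j')}(i',x_{-p})$ along it sum to $u_p(j,x_{-p})-u_p(i,x_{-p})$, which gives $g_k(x)$. We store these values for the given $x_{-p}$, so the recursion visits each arc at most once.

Otherwise, restrict $p$ to the actions reachable from $j$. No arc leaves this set, and it excludes $i$. Constraints that recommend an excluded action vanish on the restricted game. Applying Lemma \ref{lem:eah} to this game gives $\rho$ with $g_{k'}(\rho)\ge0$ for all $k'\in A'$ and $g_k(\rho)=0$.

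To evaluate $g_k(x)$, put $\rho'=(1-\delta)\rho+\delta x$ with $\delta=\eps/(2M)$. Both $\rho$ and $\rho'$ have $h_{k'}\ge\eps/2$ for all $k'\in A'\cup\{k\}$. Submit both. If either answer precedes $k$, it lies outside $A$, and we add it with its witness and start a new phase. If not, none of $\nu_k,\rho,\rho'$ violates a constraint before $k$. On mixtures of these three, the verifier then answers $k$ exactly when $h_k<0$.

Binary search and rational reconstruction now find the numbers $t,t'\in(0,1)$, both of polynomial length, for which
$$(1-t)\,h_k(\nu_k)+t\,\eps=0,\qquad(1-t')\,h_k(\nu_k)+t'\bigl(\eps+\delta g_k(x)\bigr)=0.$$
These equations determine $h_k(\nu_k)$ and then $g_k(x)$.

There are at most $d+1$ phases. Each witness is an output of Lemma \ref{lem:eah}, or a $\delta$-mixture of such an output with one of the lemma's oracle queries, possibly with one player's strategy made pure. The lengths of the witnesses are thus bounded by a single polynomial throughout.
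\end{proof}

\subsection{Polymatrix Payoff Functions}

Dai \cite{dai} raises the possibility of games in which expectations are hard but verification is easy, and also considers polymatrix games in which a player's utility is a function $f$ of her edge payoffs. The class of all such games for a given $f$ is never an example. The reason is that its verifier can be run on games other than the given one.

\begin{proposition}
Let $f$ map integer vectors to integers in polynomial time. The class of all polymatrix games with integer edge payoffs and payoff function $f$ has the polynomial expectation property if and only if one can decide in polynomial time whether a rational mixture of product distributions is an exact CE.
\end{proposition}

\begin{proof}
Expectations clearly allow verification. Conversely, fix $p$ and $i$, and write $F=u_p(i,\cdot)$. It suffices to compute $F(x)$ for product distributions $x$ of the opponents.

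Given opponent profiles $t,t'$, build a game in which every opponent has zero edge payoffs and one extra action $*$, while $p$ has two actions. Write $e_q(\cdot)$ for the original edge payoff of $i$ against opponent $q$. The first action of $p$ earns $e_q(s_q)$ against an original action $s_q$, and $e_q(t_q)$ against $*$. The second earns $e_q(t_q)$ and $e_q(t'_q)$, respectively. Let the opponents all play $*$ with probability $\gamma$, and otherwise play $x$. Verifying the two distributions in which $p$ plays a pure action gives the sign of
$$(1-\gamma)\bigl(F(x)-F(t)\bigr)-\gamma\bigl(F(t')-F(t)\bigr).$$
Fix any $t$. Taking $\gamma=0$ gives the sign of $F(x)-F(t)$, and we are done if it is zero. Otherwise, fixing the opponents' actions one at a time finds $t'$ for which $F(t')-F(t)$ has the same sign. Binary search on $\gamma$ and rational reconstruction then determine $F(x)$.
\end{proof}

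\subsection{Open Questions}

Theorem \ref{thm:lower} rules out black-box reductions that use only the payoffs and the verifier of the given game. It does not produce an explicit class of games with an efficient name verifier and no efficient equilibrium scheme. We do not know whether such a class exists under a standard complexity assumption. We also leave open whether Theorem \ref{thm:order} holds for $\eps=0$, whether Theorem \ref{thm:upper} can be derandomized, and whether the exponent $\sqrt n$ can be raised to $n$.

\end{document}
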